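\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BC}{\mathrm{BC}}

\title{Achieving Pareto Optimality with Bounded Minimax Regret\\ via Single-bit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who see only their own payoffs can learn to maximize social welfare by sending one bit per stage. Existing regret bounds for this task grow as $\log T$, with a coefficient that is exponential in the inverse welfare gap. We give bounds that depend on neither the horizon nor the gap, and show that they are optimal. For $n$ agents with joint action set $A$, a deterministic algorithm has regret at most $n(|A|-1)$ at all times. This is the \emph{exact} minimax value, even with unlimited communication. If the agents learn only whether all of their bits were $1$, which is all that the earlier dynamics use, the minimax regret over games with $n$ agents and $|A|\ge n$ joint actions is $\Theta(n^{3/2}|A|/\log n)$. Both algorithms reach an exact optimum, allow ties, and need no tuning.
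\end{abstract}

\noindent\textbf{Index Terms---}Pareto efficiency, single-bit communication, minimax regret, multi-agent system

\section{Introduction}

Social welfare is a sum of payoffs that no single agent observes, so agents who want to maximize it must either communicate or coordinate through play. Payoff-based dynamics select efficient outcomes without messages in interdependent games \cite{myp,py}, and binary messages allow that structural condition to be weakened \cite{mb}. These guarantees are asymptotic. They leave open how much welfare must be lost while learning.

Kiremitci, Donmez and Sayin \cite{kds} gave a finite-time guarantee for arbitrary finite games. In their SBC-PE dynamics, each agent sends one randomized bit per stage and counts the stages in which all bits equal $1$. Their main theorem bounds the expected regret by $O(\log T)$. It requires a unique maximizer and parameters tuned to the horizon $T$ and the welfare gap, and its coefficient is exponential in the inverse gap (Section~\ref{sec:comparison}). Extensions to equilibrium selection in stochastic games \cite{kds2} and over dynamic networks \cite{ks} retain the logarithmic term, the uniqueness condition and the gap-dependent tuning. We know of no better bound in the model of \cite{kds}, and of no lower bound.

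We determine the minimax regret in this model under two kinds of feedback. When each bit is heard by everyone, \emph{Digit Broadcast} has regret at most $n(|A|-1)$ for every $T$, and no centralized learner has a smaller uniform bound. When only the product of the bits is heard, \emph{Veto Counting} has expected regret $O(n^{3/2}|A|/\log n)$ for every $T$. Thus the feedback used by SBC-PE already suffices to remove the horizon, the gap and the uniqueness condition. We also prove a matching lower bound, so the worst-case price of merging the $n$ bits into one is a factor of order $\sqrt n/\log n$.

One-bit feedback has been studied for bandits with noisy rewards \cite{vss,hyf,lmjs}, where the sender sees the entire reward. Here the payoffs are noiseless, and the difficulty is that the reward is split among the agents. Digit Broadcast combines optimism \cite{acf} with bitwise transmission, as in \cite{vss}, and with a common index kept by all agents, as in \cite{cjj}. Its exact constant comes from the order in which the bits are sent. Veto Counting uses median elimination \cite{emm}, tree search on a shared channel \cite{cap}, and the martingale estimator for distinct counting \cite{ccsn,ting}. Block computation of symmetric functions \cite{gk} and counting with beeps \cite{cmrz} are also established ideas. Our saving of $\log n$ comes from counting the agents by their payoff pattern on a block of joint actions, which estimates the welfare of the whole block for the price of one count.

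The closest lower bounds concern finding one biased coordinate from independent samples \cite{shamir,bgmnw}. They do not give our bound. With independent payoffs and $|A|\ge 2^n$, chance alone raises the welfare of some joint action by order $n$, which hides a planted advantage of order $\sqrt n$. We therefore truncate the welfare of every joint action, and this makes the agents' payoffs dependent. Lemma~\ref{lem:hidden} controls the dependence. We combine it with a score calculation in the spirit of \cite{bho} and with the cut-and-paste identity of \cite{bjks}.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:algorithm} gives the algorithms. Section~\ref{sec:results} contains the proofs, ending with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:comparison} compares it with \cite{kds}, and Section~\ref{sec:conclusion} discusses its limits.

\section{Problem Formulation}\label{sec:problem}

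We follow \cite{kds}. There are $n\ge2$ agents. Agent $i$ has a finite action set $A_i$, a utility $u_i$ on $A=\prod_i A_i$, a weight $w_i>0$ and a threshold $\lambda_i$. Write $x_i(a)=w_iu_i(a)$. The social welfare and the feasible set are
\[
W(a)=\sum_{i=1}^n x_i(a),\qquad A_\lambda=\{a\in A: u_i(a)>\lambda_i\text{ for all } i\}.
\]
Put $d=|A|$ and $M=|A_\lambda|$.

At stage $t$, agent $i$ plays $a_i^t$, observes $u_i(a^t)$, and sends a bit $m_i^t$. Under \emph{broadcast feedback}, everyone then observes $(m_1^t,\dots,m_n^t)$. Under \emph{unanimity feedback}, everyone observes only $m^t=\prod_i m_i^t$. Agents have private coins and remember their observations. They never observe the actions or utilities of others. Each knows its own index, weight and threshold, and the sizes $|A_1|,\dots,|A_n|$ (see Remark~\ref{rem:labels}). Hence they can list $A$ in a common order, which is used to break all ties.

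Throughout, $\log$ has base $2$, information is measured in nats, and $f\lesssim g$ means $f\le Cg$ for an absolute constant $C$.

\section{Algorithms}\label{sec:algorithm}

\subsection{Broadcast feedback}

In Algorithm~\ref{alg:db}, the agents keep a common upper bound $U(a)$ on $W(a)$ and play its maximizer. Each play of $a$ reveals one more binary digit of every $x_i(a)\in[0,1]$, where $1=0.11\ldots$ in binary. The third play is the exception and tests feasibility. The number of digits known after $c$ plays is therefore
\[
\kappa(c)=c\quad(c\le2),\qquad \kappa(c)=c-1\quad(c\ge3).
\]

\begin{algorithm}[ht]
\caption{Digit Broadcast, for agent $i$}\label{alg:db}
\begin{algorithmic}
\State \textbf{Initialize:} $c(a)=0$ and $U(a)=n$ for all $a\in A$
\For{$t=1,2,\dots$}
  \State let $a$ be the first maximizer of $U$; play $a_i$; increment $c(a)$
  \If{$c(a)=3$}
    \State send $m_i^t=\ind{u_i(a)>\lambda_i}$; if some agent sent $0$, set $U(a)\gets-\infty$
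  \Else
    \State send as $m_i^t$ the $k$th binary digit of $x_i(a)$, where $k=\kappa(c(a))$
    \State set $U(a)\gets U(a)-2^{-k}\sum_j(1-m_j^t)$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Unanimity feedback}

Unanimity feedback supports three operations. An agent can \emph{announce} a bit while the others send $1$; in this way agent~$1$ supplies public coins, one per stage. The agents can \emph{query} whether anyone satisfies a condition, by having exactly those who do send $0$. Finally, if they hold $\nu$ tags in $\{0,1\}^h$, they can \emph{list} the distinct tags. They query the empty prefix, and then both extensions of each occupied prefix of length less than $h$. At most $\min\{2^j,\nu\}$ prefixes of length $j$ are occupied. So for every integer $0\le s\le h$, listing takes at most
\begin{equation}\label{eq:list}
1+2\,(2^{h-s}+s\nu)\quad\text{stages.}
\end{equation}
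An agent can also act for several \emph{participants}, using independent coins for each and sending the product of their bits.

\medskip\noindent\textbf{The routine $\textsc{Count}(S,k)$.}
Let $k\ge1$ be an integer. There are $r$ participants, where $r$ is a power of $4$. Participant $i$ holds $y_i(a)\in[0,1]$ for $a\in S$. The routine estimates $Y(a)=\sum_i y_i(a)$.

Each participant first rounds each $y_i(a)$, randomly and without bias, to an adjacent point $\tilde y_i(a)$ of the grid $\{0,\frac1{2^k-1},\dots,1\}$. If $8k>\log r$, all rounded values are announced and their sums are returned.

Otherwise, put $L=\lfloor \log r/(8k)\rfloor$ and split $S$ into $\lceil |S|/L\rceil$ blocks of size at most $L$. The \emph{type} of a participant on a block is its vector $c=(c(a))_a$ of rounded values there. The number $J$ of possible types is at most $2^{kL}\le r^{1/8}$. Each block is processed as follows.
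\begin{enumerate}[label=(\alph*),noitemsep]
\item Public coins select $\sqrt r$ participants uniformly with replacement, and these announce their types. Let $f_c$ be the relative frequency of type $c$ in this sample. Let $h_c$ be the least integer with $2^{h_c}\ge r(f_c+1/J)$.
\item For each type $c$ in turn, each participant of that type draws a uniform tag of $h_c+2k$ bits. The distinct tags are listed. Let $D_c$ be their number.
\item With $B_c=2^{h_c+2k}$, the routine returns $\widehat Y(a)$, clipped to $[0,r]$, where
\begin{equation}\label{eq:estimator}
\widehat N_c=\sum_{j=0}^{D_c-1}\frac{B_c}{B_c-j},\qquad \widehat Y(a)=\sum_c c(a)\,\widehat N_c .
\end{equation}
\end{enumerate}

\noindent\textbf{The routine $\textsc{Estimate}(S,k)$.}
Let $\bar n=4^q$ be the least power of $4$ with $\bar n\ge n$. Add $\bar n-n$ dummy agents with zero payoffs, for whom agent~$1$ acts. Let $k\ge-q$ be an integer. If $k\ge1$, run $\textsc{Count}(S,k)$ with all $\bar n$ agents and $y_i=x_i$. If $k\le0$, use public coins to draw $r=\bar n4^k$ participants uniformly with replacement from the $\bar n$ agents, run $\textsc{Count}(S,1)$ on their payoffs, and multiply the output by $\bar n/r$. Call the result $\widehat W(a)$.

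\medskip
Algorithm~\ref{alg:vc} plays each joint action once. It then plays an incumbent $\bar a$, while the messages are used to select the next incumbent at twice the precision. Every call to $\textsc{Estimate}$ uses fresh coins. All estimates are functions of the feedback, so the agents always agree on them.

\begin{algorithm}[ht]
\caption{Veto Counting, for agent $i$}\label{alg:vc}
\begin{algorithmic}
\For{each $a\in A$ in order} \Comment{this sweep reveals $A_\lambda$}
  \State play $a_i$; store $x_i(a)$; send $\ind{u_i(a)>\lambda_i}$
\EndFor
\State let $\bar a$ be the first element of $A_\lambda$; if $M=1$, play $\bar a_i$ forever
\For{each epoch $k=-q,-q+1,\dots$}
  \State $S_0\gets A_\lambda$
  \For{$j=0,\dots,\lceil\log M\rceil-1$}
    \State run $\textsc{Estimate}(S_j,k+\lfloor j/4\rfloor)$ on the stored payoffs, playing $\bar a_i$ throughout
    \State let $S_{j+1}$ be the $\lceil|S_j|/2\rceil$ elements of $S_j$ with the largest estimates
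  \EndFor
  \State $\bar a\gets$ the single element of $S_{\lceil\log M\rceil}$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Results}\label{sec:results}

Let $W^*=\max_{a\in A_\lambda}W(a)$ and $\Delta(a)=\max\{0,W^*-W(a)\}$. The regret of \cite{kds} is
\[
R_T=TW^*-\sum_{t=1}^T W(a^t).
\]
Our upper bounds apply to the total loss $R^+=\sum_{t=1}^\infty\Delta(a^t)$, which is at least $R_T$ for every $T$. We use only the following normalization, which Remark~\ref{rem:range} relaxes.

\begin{assumption}\label{assm}
The set $A_\lambda$ is nonempty, and $0\le x_i(a)\le1$ for all $i$ and $a$.
\end{assumption}

\subsection{Broadcast feedback}

The first lemma shows that no joint action costs more than $n$ in total.

\begin{lemma}\label{lem:db}
Under Assumption~\ref{assm}, Algorithm~\ref{alg:db} plays each infeasible joint action at most three times. If it plays a joint action $a$ at least $\nu\ge1$ times, then $\Delta(a)\le n\min\{1/\nu,\,2^{2-\nu}\}$.
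\end{lemma}

\begin{proof}
If $x$ has binary digits $b_1,b_2,\dots$, then $1-x=\sum_k2^{-k}(1-b_k)$. The number $n-U(a)$ is the sum over the agents of these series, cut after $\kappa(c(a))$ terms. Hence, unless $U(a)=-\infty$,
\[
W(a)\le U(a)\le W(a)+n2^{-\kappa(c(a))}.
\]
A feasible maximizer passes the feasibility test, so $\max U\ge W^*$ at all times. In particular, a joint action that fails the test is never played again. Just before the $\nu$th play of $a$ we have $U(a)\ge W^*$, and so $\Delta(a)\le n2^{-\kappa(\nu-1)}$. For $\nu=1,2,3,4,5,\dots$, the numbers $2^{\kappa(\nu-1)}$ are $1,2,4,4,8,\dots$. They are at least $\nu$ and at least $2^{\nu-2}$.
\end{proof}

Conversely, a learner with small regret must try almost every joint action.

\begin{proposition}\label{prop:central}
Fix the action sets and $T>d$. Consider any algorithm, which may know $T$ and may share all observations among the agents. There is a game satisfying Assumption~\ref{assm} in which
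\[
\E[R_T]\ge n(d-1)\bigl(1-\sqrt{d/T}\bigr)^2 .
\]
\end{proposition}

\begin{proof}
Take $w_i=1$ and $\lambda_i=-1$, so that $A_\lambda=A$. Put $\gamma=1-\sqrt{d/T}$ and fix $a^0\in A$. In the game $G$, every agent gets $\gamma$ at $a^0$ and $0$ elsewhere. For $b\ne a^0$, the game $G_b$ differs only in that every agent gets $1$ at $b$.

The two games give the same observations until $b$ is played. So the probability $p_b$ that $b$ is not played in $T$ stages is the same in both. The expected regret in $G_b$ is at least $p_bTn(1-\gamma)$. If $p_b\ge1-\gamma$ for some $b$, this is at least $nd$ and we are done. Otherwise, the expected regret in $G$ is at least $n\gamma\sum_{b\ne a^0}(1-p_b)\ge n(d-1)\gamma^2$.
\end{proof}

\subsection{Unanimity feedback: upper bound}

We first bound the accuracy and length of the two routines.

\begin{lemma}\label{lem:count}
$\textsc{Count}(S,k)$ always ends within $O\bigl(rk^2(1+|S|/\log(2r))\bigr)$ stages. For each $a\in S$, its output satisfies $\E|\widehat Y(a)-Y(a)|\lesssim\sqrt r\,2^{-k}$.
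\end{lemma}

\begin{proof}
The rounded sum $\widetilde Y(a)=\sum_i\tilde y_i(a)$ has mean $Y(a)$ and variance at most $r/(4(2^k-1)^2)\le r4^{-k}$. If $8k>\log r$, the routine takes $rk|S|$ stages and $\log(2r)\le9k$, so both claims hold.

Now let $8k\le\log r$ and consider one block. Let $N_c$ be the number of participants of type $c$. Step~(a) takes $\sqrt r(\log r+kL)\lesssim r$ stages. We have $\sum_c2^{h_c}\le2r\sum_c(f_c+1/J)=4r$. By \eqref{eq:list} with $s=2k$, step~(b) takes at most
\[
\sum_c\bigl(1+2^{h_c+1}+4kN_c\bigr)\le J+8r+4kr
\]
stages. Since $L\ge\log r/(16k)$, there are at most $1+16k|S|/\log r$ blocks. This proves the bound on the length.

For the error, condition on the rounding. Call the sample in step~(a) \emph{good} if $N_c\le2^{h_c}$ for all $c$. If it is not good, then $f_c<N_c/r-1/J$ for some $c$. By Hoeffding's inequality, this has probability at most
\[
Je^{-2\sqrt r/J^2}\le r^{1/8}e^{-2r^{1/4}} .
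\]
The clipped estimate errs by at most $r$. So this event adds $O(1)$ to the expected error, which is acceptable because $\sqrt r\,2^{-k}\ge1$.

Condition also on a good sample, and reveal the $N_c$ tags of type $c$ one at a time. Suppose $j$ distinct tags have appeared. The next tag adds $B_c/(B_c-j)$ to the sum defining $\widehat N_c$ with probability $(B_c-j)/B_c$, and otherwise adds nothing. This increment has conditional mean $1$. Since $j<N_c\le B_c4^{-k}$, its conditional variance is $j/(B_c-j)\le\frac434^{-k}$. Thus $\widehat N_c$ has mean $N_c$ and variance at most $\frac43N_c4^{-k}$.

The tags of different types are independent, and $0\le c(a)\le1$. Before clipping, $\widehat Y(a)$ therefore has mean $\widetilde Y(a)$ and variance at most $\frac43r4^{-k}$. Clipping does not increase its distance to $\widetilde Y(a)$. Adding the rounding error completes the proof.
\end{proof}

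Put $\ell=\log\bar n=2q$ and
\[
g(k)=\frac n\ell\,(1+|k|)^2\min\{1,4^k\}.
\]

\begin{lemma}\label{lem:estimate}
For $k\ge-q$, $\textsc{Estimate}(S,k)$ always ends within $O\bigl((|S|+\ell^2)g(k)\bigr)$ stages. For each $a\in S$, its output satisfies $\E|\widehat W(a)-W(a)|\lesssim\sqrt n\,2^{-k}$.
\end{lemma}

\begin{proof}
For $k\ge1$, apply Lemma~\ref{lem:count} with $r=\bar n<4n$. Let $k\le0$. The rescaled sum over the sampled participants has mean $W(a)$ and standard deviation at most $\bar n/\sqrt r=\sqrt{\bar n}\,2^{-k}$. The rescaled error of $\textsc{Count}$ obeys a bound of the same order.

Sampling takes $r\ell$ stages. Also $\log(2r)=\ell+1-2|k|\ge\ell/(1+2|k|)$, because $uv\ge u+v-1$ for $u,v\ge1$. Hence the total length is $O\bigl(r\ell+r(1+|k|)|S|/\ell\bigr)$, where $r\le 4n4^k$. This is within the stated bound.
\end{proof}

Halving turns these bounds on single estimates into a bound on the selected joint action, with no union bound over $A$.

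\begin{proposition}\label{prop:upper}
If Assumption~\ref{assm} holds and $d\ge n$, then Algorithm~\ref{alg:vc} satisfies $\E[R^+]\lesssim n^{3/2}d/\log n$.
\end{proposition}

\begin{proof}
Consider step $j$ of epoch $k$, and condition on $S_j$. Let $b$ maximize $W$ on $S_j$, and put $e(a)=|\widehat W(a)-W(a)|$. If $b\notin S_{j+1}$, then every $a\in S_{j+1}$ has $\widehat W(a)\ge\widehat W(b)$, so $W(b)-W(a)\le e(b)+e(a)$. Averaging over $a\in S_{j+1}$ gives
\[
\max_{S_j}W-\max_{S_{j+1}}W\le e(b)+\frac2{|S_j|}\sum_{a\in S_j}e(a).
\]
This is also true if $b\in S_{j+1}$. By Lemma~\ref{lem:estimate}, the joint action $\bar a^{(k)}$ selected in epoch $k$ satisfies
\begin{equation}\label{eq:simple}
\E\,\Delta(\bar a^{(k)})\lesssim\sum_{j\ge0}\sqrt n\,2^{-k-\lfloor j/4\rfloor}\lesssim\sqrt n\,2^{-k}.
\end{equation}
Denote the first incumbent by $\bar a^{(-q-1)}$. It satisfies the same bound, since $\Delta\le n\le\sqrt n\,2^q$.

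Next, $|S_j|\le d2^{-j}+1$, and $g(k+s)\le(1+s)^24^sg(k)$ for integers $s\ge0$. So the length of epoch $k$ is always at most a constant times
\[
g(k)\sum_{j<\lceil\log d\rceil}(d2^{-j}+\ell^2)(1+j)^22^{j/2}
\lesssim g(k)\bigl(d+\ell^2\log^2(2d)\sqrt d\,\bigr)\lesssim g(k)\,d .
\]
The last step uses $\ell\le\log(4d)$, which holds because $d\ge n$.

The sweep costs at most $nd$, and $\bar a^{(k-1)}$ is played throughout epoch $k$. By \eqref{eq:simple},
\[
\E[R^+]\lesssim nd+\sum_{k\ge-q}g(k)\,d\,\sqrt n\,2^{-k}
\le nd+\frac{n^{3/2}d}{\ell}\sum_{k\in\mathbb Z}(1+|k|)^22^{-|k|}
\lesssim\frac{n^{3/2}d}{\log n}.\qedhere
\]
\end{proof}

\subsection{Unanimity feedback: lower bound}

Call an agent \emph{feedback-driven} if its actions are determined by its coins and the past feedback. Its messages may depend on its whole history in any way. All agents in SBC-PE and in Algorithm~\ref{alg:vc} are feedback-driven. An agent with a single action is feedback-driven under every algorithm.

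We construct a random game. Put
\[
\rho=7,\qquad \eta=2e^{-2\rho^2},\qquad r=\lfloor n/4\rfloor,
\]
and suppose that $r\ge400\rho^2$. For $s\in[0,1]$, let $P_s$ be the law of $r$ independent bits with mean $p_s=\frac12+5\rho s/\sqrt r\in[\frac12,\frac34]$. Define $z_s(y)=r^{-1/2}\sum_i(y_i-p_s)$, and let $Q_s$ be $P_s$ conditioned on $|z_s|\le\rho$. Hoeffding's inequality gives $P_s(|z_s|>\rho)\le\eta$. Therefore
\begin{equation}\label{eq:trunc}
\TV(Q_s,P_s)\le\eta,\qquad \KL(Q_s\|P_s)\le2\eta,\qquad \E_{Q_s}z_s^2\le p_s(1-p_s).
\end{equation}
The last inequality holds because the conditioning removes the largest values of $z_s^2$.

Take $w_i=1$ and $\lambda_i=-1$, and fix disjoint groups $I_1,I_2$ of $r$ agents each. All other agents have zero payoffs. Given parameters $\theta(a)=(\theta_1(a),\theta_2(a))\in[0,1]^2$, draw
\[
X_j(a)=(x_i(a))_{i\in I_j}\sim Q_{\theta_j(a)},
\]
independently over $j\in\{1,2\}$ and $a\in A$. With $Z_j(a)=z_{\theta_j(a)}(X_j(a))\in[-\rho,\rho]$, we have
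\begin{equation}\label{eq:W}
W(a)=r+\sqrt r\,\bigl(5\rho\,\theta_1(a)+5\rho\,\theta_2(a)+Z_1(a)+Z_2(a)\bigr).
\end{equation}

Call $(x_i(a))_{a\in A}\in\{0,1\}^A$ the \emph{table} of agent $i$. A function $\Pi$ of the tables of $I_1\cup I_2$ is \emph{rectangular} if each of its level sets is a Cartesian product with one factor per agent. The next lemma shows that such a function, if it takes few values, says little about a typical $Z_j(a)$.

\begin{lemma}\label{lem:hidden}
Let $\Pi$ be rectangular with at most $e^{\eta rd}$ values, and put $\phi_j(a,\theta)=\E_\theta\bigl|\E_\theta[Z_j(a)\mid\Pi]\bigr|$. For every $\theta$ and $j$,
\[
\frac1d\sum_{a\in A}\phi_j(a,\theta)\le2\eta^{1/8}.
\]
\end{lemma}

\begin{proof}
Let $\mathbb Q$ be the law of the tables, under which all expectations are taken. Let $\mathbb P$ be the law obtained by replacing each $Q_s$ with $P_s$. Put $X(a)=(X_1(a),X_2(a))$ and $H_a=(\Pi,(X(b))_{b<a})$. Define
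\[
\tau_a=\E\,\KL\bigl(\mathbb Q_{X(a)|H_a}\,\big\|\,\mathbb P_{X(a)|H_a}\bigr),\qquad \iota_a=I(X(a);H_a).
\]
Here $\Pi$ is a function of the tables, and the $X(a)$ are independent. The chain rules and \eqref{eq:trunc} give
\begin{equation}\label{eq:budget}
\sum_a\tau_a\le\KL(\mathbb Q\|\mathbb P)\le4\eta d,\qquad
\sum_a\iota_a=I\bigl((X(a))_a;\Pi\bigr)\le\eta rd .
\end{equation}

Fix $a$. Write $s=\theta_j(a)$, $p=p_s$, $Y=X_j(a)$ and $Z=Z_j(a)$. Let $\hat p_i=\E[Y_i\mid H_a]$, and let $\sigma$ be the product law on $\{0,1\}^r$ with these means. For every product law $\sigma'$,
\begin{equation}\label{eq:pyth}
\KL(\mathbb Q_{Y|H_a}\|\sigma')=\KL(\mathbb Q_{Y|H_a}\|\sigma)+\KL(\sigma\|\sigma').
\end{equation}
We use this identity twice.

First, the tables are independent under $\mathbb P$, and each level set of $H_a$ is a product over the agents. So $\mathbb P_{Y|H_a}$ is a product law. Taking it as $\sigma'$ gives $\E\,\KL(\mathbb Q_{Y|H_a}\|\sigma)\le\tau_a$. By Pinsker's inequality, we can couple $Y$ with a vector $Y'$ that has law $\sigma$ given $H_a$, so that $\Pr(Y\ne Y')\le\sqrt{\tau_a}$.

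Second, take $\sigma'=P_s$. The left side of \eqref{eq:pyth} then has mean $I(Y;H_a)+\KL(Q_s\|P_s)\le\iota_a+2\eta$. Pinsker's inequality in each coordinate gives
\begin{equation}\label{eq:means}
2\sum_i\E(\hat p_i-p)^2\le\iota_a+2\eta .
\end{equation}

Put $\mu=\E[Z\mid H_a]$ and $\zeta=r^{-1/2}\sum_i(Y_i'-\hat p_i)$. Then $Z-\mu=\zeta$ whenever $Y=Y'$. Given $H_a$, the summands of $\zeta$ are independent and centered, so $\E\zeta^4\le\frac3{16}+\frac1{4r}\le1$. The map $v\mapsto v(1-v)$ is $1$-Lipschitz on $[0,1]$, so \eqref{eq:means} gives
\[
\E\zeta^2=\frac1r\sum_i\E\,\hat p_i(1-\hat p_i)\ge p(1-p)-\sqrt{\frac{\iota_a+2\eta}{2r}} .
\]
By the Cauchy--Schwarz inequality, $\E(Z-\mu)^2\ge\E[\zeta^2\ind{Y=Y'}]\ge\E\zeta^2-\tau_a^{1/4}$. Since $\Pi$ is a function of $H_a$, and $\E Z^2\le p(1-p)$ by \eqref{eq:trunc}, we obtain
\[
\phi_j(a,\theta)^2\le\E\mu^2=\E Z^2-\E(Z-\mu)^2\le\tau_a^{1/4}+\sqrt{\frac{\iota_a+2\eta}{2r}} .
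\]
By \eqref{eq:budget} and concavity, the average of the right side over $a$ is at most $(4\eta)^{1/4}+\eta^{1/2}\le4\eta^{1/4}$. One more use of Cauchy--Schwarz proves the lemma.
\end{proof}

The lemma implies that raising the payoffs of one group at a typical joint action goes unnoticed. We now deduce the same for raising both groups, which makes that joint action optimal.

\begin{proposition}\label{prop:lower}
Fix action sets with $d\ge n$, and let $T\ge nd$. Consider any algorithm with unanimity feedback in which at least half of the agents are feedback-driven. It may know $T$ and use shared coins. There is a game satisfying Assumption~\ref{assm} in which $\E[R_T]\gtrsim n^{3/2}d/\log n$.
\end{proposition}

\begin{proof}
For $n$ below any absolute constant, the claim follows from Proposition~\ref{prop:central}, since $T\ge2d$. So we may assume that $r\ge400\rho^2$ and that
\[
T_0=\lfloor\eta rd/\ln(n+1)\rfloor\ge1 .
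\]
Choose $I_1$ and $I_2$ among the feedback-driven agents. Every joint action is feasible and $T_0\le T$, so $R_T\ge R_{T_0}$. Fix all of the algorithm's coins.

\smallskip\noindent\emph{Step 1: a rectangular transcript.}
Let $\Pi_t$ be the least $i$ with $m_i^t=0$, or $0$ if there is none. Put $\Pi=(\Pi_1,\dots,\Pi_{T_0})$. It takes at most $(n+1)^{T_0}\le e^{\eta rd}$ values, and it determines the feedback.

Each agent is feedback-driven or has constant payoffs. So $a^t$ is a function of the past feedback, and $m_i^t$ is a function of the past feedback and the table of $i$. For a given $\pi$, compute all messages from the feedback that $\pi$ prescribes. By induction on $t$, we have $\Pi=\pi$ exactly when the following holds at each stage. If $\pi_t=0$, every agent sends $1$. Otherwise, the agents before $\pi_t$ send $1$ and agent $\pi_t$ sends $0$. Each of these requirements concerns a single table, so $\Pi$ is rectangular.

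\smallskip\noindent\emph{Step 2: raising one group.}
Define a prior under which the $\theta(b)$, $b\in A$, are independent. Each equals $(0,0)$, $(s,0)$ or $(0,s)$ with probability $\frac13$ each, where $s$ is uniform on $[0,1]$. Given $a$ and $(\theta(b))_{b\ne a}$, let $F_{\alpha\beta}$ be the law of $\Pi$ when $\theta(a)=(\alpha,\beta)$. Write $\langle\cdot\rangle$ for the average over a uniform $a$ and over $(\theta(b))_{b\ne a}$ drawn from the prior.

Let $\widetilde F_s$ be defined like $F_{s0}$, but with $X_1(a)\sim P_s$, and let $\widetilde\E_s$ be the corresponding expectation. By \eqref{eq:trunc}, $\TV(\widetilde F_s,F_{s0})\le\eta$. We have
\[
\partial_sP_s(y)=\frac{5\rho\,z_s(y)}{p_s(1-p_s)}\,P_s(y),\qquad p_s(1-p_s)\ge\frac3{16}.
\]
Hence, with $\theta(a)=(s,0)$,
\[
\frac12\sum_\pi\bigl|\partial_s\widetilde F_s(\pi)\bigr|
\le14\rho\sum_\pi\Bigl|\widetilde\E_s\bigl[z_s(X_1(a))\,\ind{\Pi=\pi}\bigr]\Bigr|
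\le14\rho\,\bigl(\phi_1(a,\theta)+\sqrt\eta\bigr).
\]
For the second inequality, split each expectation according to whether $|z_s|\le\rho$. Given this event, $X_1(a)$ has law $Q_s$, so these parts sum to at most $\phi_1(a,\theta)$. The other parts sum to at most $\E_{P_s}[|z_s|\ind{|z_s|>\rho}]\le\sqrt\eta$.

Integrate over $s\in[0,1]$ and average. The prior gives probability $\frac13$ to the case $\theta(a)=(s,0)$, so Lemma~\ref{lem:hidden} yields $\langle\int_0^1\phi_1\,ds\rangle\le6\eta^{1/8}$. Thus
\[
\langle\TV(F_{00},F_{10})\rangle\le2\eta+14\rho\,(6\eta^{1/8}+\sqrt\eta)\le100\rho\,\eta^{1/8}.
\]
The same bound holds with $F_{01}$ in place of $F_{10}$. Therefore $\langle\TV(F_{10},F_{01})\rangle\le200\rho\,\eta^{1/8}$.

\smallskip\noindent\emph{Step 3: raising both groups.}
This step is the cut-and-paste argument of \cite{bjks}. Given $\theta$, the tables of $I_1$ are independent of those of $I_2$. As $\Pi$ is rectangular, we can write $F_{\alpha\beta}(\pi)=f_\alpha(\pi)f'_\beta(\pi)$. The coefficient $\BC(F,F')=\sum_\pi\sqrt{F(\pi)F'(\pi)}$ thus satisfies $\BC(F_{00},F_{11})=\BC(F_{10},F_{01})$. The standard inequalities $1-\BC\le\TV\le\sqrt{2(1-\BC)}$ and concavity give
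\begin{equation}\label{eq:paste}
\langle\TV(F_{00},F_{11})\rangle\le\sqrt{2\langle\TV(F_{10},F_{01})\rangle}\le20\sqrt\rho\,\eta^{1/16}<\tfrac14 .
\end{equation}

\smallskip\noindent\emph{Step 4: regret.}
Let $\psi_a\in[0,1]$ be the fraction of the first $T_0$ stages in which $a$ is played. It is a function of $\Pi$, and $\sum_a\psi_a=1$. The prior gives probability $\frac13$ to $\theta(a)=(0,0)$, so $\langle\E_{F_{00}}\psi_a\rangle\le3/d\le\frac14$. By \eqref{eq:paste}, $\langle\E_{F_{11}}\psi_a\rangle\le\frac12$.

Now draw $a$ uniformly, set $\theta(a)=(1,1)$, draw the other parameters from the prior, and draw the game. By \eqref{eq:W}, we have $W(a)\ge r+8\rho\sqrt r$, while $W(b)\le r+7\rho\sqrt r$ for all $b\ne a$. The mean of $R_{T_0}$ is therefore at least
\[
\tfrac12\,\rho\sqrt r\,T_0\gtrsim n^{3/2}d/\log n .
\]
The law of the game does not depend on the coins. So the bound survives averaging over the coins, and some fixed game attains it.
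\end{proof}

\subsection{Minimax regret}

\begin{remark}\label{rem:range}
In \cite{kds}, the weighted payoffs satisfy $x_i<1$ but need not be nonnegative. To cover this case, take a common bound $B\ge\max_i(1-w_i\lambda_i)$ and use $\max\{0,1-(1-x_i)/B\}$ in place of $x_i$, keeping the feasibility test. On $A_\lambda$ this map is affine, so our bounds on the loss from feasible plays are multiplied by $B$. Infeasible plays add at most $3(d-M)\max_a\Delta(a)$.
\end{remark}

\begin{remark}\label{rem:labels}
In Proposition~\ref{prop:upper}, knowledge of $n$ can replace knowledge of the indices and of the other agents' action set sizes. The agents draw tags of $\lceil2\log n\rceil$ bits and list them, repeating until $n$ distinct tags appear. Each attempt succeeds with probability at least $\frac12$. The ranks of the tags serve as indices, and the agents then announce their sizes in a prefix code. This takes $O(n\log n+\log d)$ stages in expectation, and the resulting loss is absorbed in the bound since $d\ge n$.
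\end{remark}

For either kind of feedback, define the minimax regret
\[
\mathcal R(n,d)=\max_{A_1,\dots,A_n:\ |A|=d}\ \ \inf_{\text{algorithms}}\ \ \sup_{\text{games},\,T}\ \E[R_T].
\]
The games satisfy Assumption~\ref{assm}, and the algorithms are unrestricted. The condition $d\ge n$ below is automatic when every agent has at least two actions.

\begin{theorem}[Main Result]\label{thm:main}
Consider any $n$-agent game satisfying Assumption~\ref{assm}, with $d=|A|$.
\begin{enumerate}[label=(\roman*)]
\item Under broadcast feedback, Algorithm~\ref{alg:db} satisfies, for every $T$,
\[
R_T\le\sum_{a:\,\Delta(a)>0}\min\Bigl\{n,\ \Delta(a)\Bigl(2+\log\frac n{\Delta(a)}\Bigr)\Bigr\}\le n(d-1).
\]
For this feedback, $\mathcal R(n,d)=n(d-1)$. The value is the same for every choice of action sets, and also under unlimited communication.
\item Under unanimity feedback, if $d\ge n$, Algorithm~\ref{alg:vc} satisfies, for every $T$,
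\[
\E[R_T]\le C\,\frac{n^{3/2}d}{\log n},
\]
where $C$ is an absolute constant. For this feedback and $d\ge n$, $\mathcal R(n,d)=\Theta(n^{3/2}d/\log n)$.
\end{enumerate}
In both cases, almost surely, the agents play a maximizer of $W$ over $A_\lambda$ at all but finitely many stages.
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:db}, a joint action with $\Delta(a)>0$ is played at most $\min\{n/\Delta(a),\,2+\log(n/\Delta(a))\}$ times. There are at most $d-1$ such joint actions, which gives the upper bound. The lower bound is Proposition~\ref{prop:central} with $T\to\infty$.

(ii) The upper bound is Proposition~\ref{prop:upper}. For the lower bound, choose action sets with $|A|=d$ in which at least half of the agents have a single action. Proposition~\ref{prop:lower} then applies to every algorithm.

Finally, both algorithms have $R^+<\infty$ almost surely and make finitely many infeasible plays. Since $A$ is finite, they make finitely many suboptimal plays.
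\end{proof}

\section{Comparison}\label{sec:comparison}

We compare the guarantees analytically and report no simulations. Let $\Delta_1$ be the gap between the two largest feasible welfare values. In \cite[Theorem~1]{kds}, the coefficient of $\ln T$ is $\max_a\Delta(a)/(2\xi^2)$, where
\[
\xi=\frac{\delta}{dM}\,\epsilon^{\,n-W^*+\Delta_1},\qquad \epsilon^{-\Delta_1}>M+\delta,\qquad\delta>0 .
\]
These conditions give $\delta\epsilon^{\Delta_1}<1$ and $\epsilon<M^{-1/\Delta_1}$. Every admissible tuning therefore has
\[
\xi^{-2}>d^2M^{\,2+2(n-W^*)/\Delta_1}.
\]
Both bounds in Theorem~\ref{thm:main} are linear in $d$ and involve neither $T$ nor $\Delta_1$. The experiments in \cite{kds} use ten agents with two actions each and payoffs in $[0,1]$. In every such game with a feasible joint action, Algorithm~\ref{alg:db} has $R_T\le10{,}230$ for all $T$.

\section{Discussion \& Conclusion}\label{sec:conclusion}

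With noiseless payoffs, one broadcast bit per agent gives exactly the minimax regret of a centralized learner. One unanimity bit for the whole system still gives bounded regret, larger by a factor of order $\sqrt n/\log n$.

\begin{remark}
The saving of $\log n$ relies on simultaneous vetoes. Suppose instead that only one agent, chosen from the past feedback, may speak at each stage. The feedback itself is then rectangular and takes at most $2^{T_0}$ values. The proof of Proposition~\ref{prop:lower}, with $T_0=\lfloor\eta rd/\ln2\rfloor$, gives the larger lower bound $\Omega(n^{3/2}d)$.
\end{remark}

Our algorithms store order $|A|$ numbers per agent, whereas SBC-PE stores only $|A_i|$ counters. They also rely on error-free messages, and we have not optimized the constants in Theorem~\ref{thm:main}(ii). For unrestricted algorithms, the unanimity lower bound uses games in which half of the agents receive payoffs but have no choice of action. When every agent has a choice, it covers algorithms in which at least half of the agents are feedback-driven, including SBC-PE and ours. Whether agents in such games can do better by also signaling through one another's payoffs remains open.

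\end{document}
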